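# A Single-Identity Approach to Convexifying the Trust-Region Subproblem and Its Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho-Nguyen and Kılınç-Karzan showed that, under structural conditions on the constraints, a shift by the minimum eigenvalue gives an exact convex reformulation of the conically constrained trust-region subproblem and describes the convex hull of its epigraph. We derive both statements, under the original hypotheses, from one identity that is proved by a single substitution. The proofs use no homogenization, matrix pencil, duality, extreme points or case distinctions. The same identity gives the theorem on hollow constraints. Since it holds in every direction, it also handles inexact eigenvectors in the running time bound.

## 1 Introduction

This paper concerns the *trust-region subproblem* (TRS) with a conic constraint,

$$
\mathrm{Opt}_h:=\min_{y\in D}\ h(y),\qquad h(y):=y^\top Qy+2g^\top y,\qquad D:=\{y\in\mathbb R^n:\ \|y\|\le 1,\ Ay-b\in\mathcal K\}. \tag{1}
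$$

Here $\mathcal K$ is a closed convex cone, $D$ is nonempty, and $Q$ is symmetric with smallest eigenvalue $\lambda_Q<0$. The *classical TRS* is the case in which $D$ is the whole unit ball.

The main result of Ho-Nguyen and Kılınç-Karzan [7] is that, when a suitable eigenvector exists, $h$ may be replaced by the convex function

$$
f(y):=h(y)+\lambda_Q(1-\|y\|^2).
$$

The result has two forms. The functions $f$ and $h$ have the same minimum on $D$ [7, Theorem 4]. Under a stronger condition, the epigraph of $f$ over $D$ is the convex hull of that of $h$ [7, Theorem 13]. The same paper gives a running time bound [7, Theorem 10] and an extension to domains with hollows [7, Theorem 17].

For the classical TRS, the reformulation goes back to Flippo and Jansen [4] and was used by Fortin and Wolkowicz [5]. Jeyakumar and Li [9] allow further constraints. They push a minimizer of the convex problem to the sphere along an eigenvector, as do [7] and, recently, Huy et al. [8].

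The convex hull theorem of [7] builds on the aggregation of quadratic cones by Burer and Kılınç-Karzan [2]. Later treatments proceed through more general theories. Locatelli [11] obtains the convex envelope over an ellipsoid from a theorem on separable functions. Wang and Kılınç-Karzan [15, 16] work with semidefinite duality and the faces of a set of Lagrange multipliers. The argument closest to ours is their two-point decomposition for a pair of nonconvex quadratics [14, Lemma 3].

Our contributions are the following.

(i) In Section 2.1, we compute $h$ at the two ends of an arbitrary chord of the ball (Lemma 1). One end gives the exact reformulation (Theorem 2).

(ii) In Section 2.3, we take the better end of a chord whose direction is only an approximate eigenvector. The error analysis behind the running time bound becomes one chain of inequalities (Theorem 3).

(iii) In Section 3, both ends together give the convex hull (Theorem 4), with or without hollows (Corollary 6). We also prove a partial converse (Proposition 5).

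The idea of moving to the sphere along an eigenvector belongs to the papers above, and Proposition 5 shows that a convex hull decomposition has no alternative to it. What we simplify is the proof that this move works. The original proof of equality of the optimal values is already short, so the gain there is modest. It is larger for the convex hull and hollow theorems. Outside results are used only in Section 2.3, for the guarantees of standard numerical subroutines.

*Notation.* We write $[y;t]$ for a stacked vector and $\|\cdot\|$ for the Euclidean or spectral norm. We set $\Sigma:=\{y\in D:\|y\|=1\}$. Statement numbers in [6, 7, 14, 16] refer to the arXiv versions.

## 2 Exact Convex Reformulation of the TRS

We first prove the identity and the reformulation. We then compare with earlier arguments and turn to complexity.

### 2.1 The Identity and the Reformulation

For $\gamma\in\mathbb R$, put

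$$
f_\gamma(y):=h(y)+\gamma(1-\|y\|^2),
$$

so that $f=f_{\lambda_Q}$. The Hessian of $f_\gamma$ is $2(Q-\gamma I)$, and $\lambda_Q<0$. Hence

$$
\gamma\le\lambda_Q\quad\Longrightarrow\quad f_\gamma \text{ is convex, and } f_\gamma\le h \text{ on the unit ball.} \tag{2}
$$

**Lemma 1.** *Let $\|y\|\le 1$, $\|d\|=1$ and $\rho:=d^\top Qd$. The equation $\|y+sd\|^2=1$ has real roots $s_-\le 0\le s_+$, and each root $s$ satisfies*

$$
h(y+sd)=f_\rho(y)+2s\kappa,\qquad \kappa:=g^\top d+y^\top(Qd-\rho d). \tag{3}
$$

*In particular, if $Qd=\lambda_Qd$, then*

$$
h(y+s_\pm d)=f(y)+2s_\pm\, g^\top d. \tag{4}
$$

*Proof.* The equation reads $s^2=1-\|y\|^2-2s\,y^\top d$. Since $1-\|y\|^2\ge0$, its roots are real and $0$ lies between them. Substituting this expression for $s^2$ into

$$
h(y+sd)=h(y)+2s(Qy+g)^\top d+\rho s^2
$$

gives (3). ∎

The following hypothesis is [7, Condition 2.1], with the vector normalized.

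**Condition 2.1.** Some unit vector $d$ satisfies $Qd=\lambda_Qd$, $Ad\in\mathcal K$ and $g^\top d\le0$.

**Theorem 2** ([7, Theorem 4]). *Under Condition 2.1,*

$$
\mathrm{Opt}_h=\min_{D}f=\min_{\Sigma}h .
$$

*Proof.* Let $y\in D$. Then $y+s_+d\in\Sigma$, because $(Ay-b)+s_+Ad\in\mathcal K$. By (4) and (2),

$$
h(y+s_+d)\le f(y)\le h(y).
$$

Thus $\min_\Sigma h\le\min_D f\le\min_D h$, and $\Sigma\subseteq D$ forces equality. ∎

*Remark 2.1.* For the classical TRS, let $d$ be any unit eigenvector for $\lambda_Q$. One of $\pm d$ satisfies Condition 2.1, so no hypothesis is needed. This is [7, Theorem 5]. ◇

### 2.2 Discussion of Lemma 1 and Related Arguments

The proof in [7] first shows, through a lemma on aggregated constraints, that the relaxation is tight exactly when it has a minimizer of norm one. It then takes a minimizer and distinguishes cases according to its norm and the sign of $g^\top d$. Identity (4) compares $h$ with $f$ at every feasible point, so neither the criterion nor the cases are needed.

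Identity (3) is a relative of the formula with which Moré and Sorensen [12] justify their step to the boundary in the hard case. There, the starting point is a stationary point of the shifted quadratic. Lemma 1 asks nothing of $y$ or $d$ beyond their norms, and this is what the next subsection uses.

### 2.3 Complexity of the Classical TRS

Let $N\ge n$ bound the number of nonzero entries of $Q$. Let $0<\delta\le\frac12$ and $0<\epsilon\le\|Q\|$; a larger tolerance is met by taking $\epsilon=\|Q\|$. Suppose that a number $\Lambda$ with $\|Q\|\le\Lambda\le2\|Q\|$ is available (see Remark 2.3). We use the same two subroutines as [7].

- **Lanczos method** ([10, Theorem 4.2], in the form of [6, Lemma 8]). Given $\eta>0$, it takes $O(N\sqrt{\Lambda/\eta}\,\log(n/\delta))$ operations and returns a unit vector $d$. With probability at least $1-\delta$, this vector satisfies $d^\top Qd\le\lambda_Q+\eta$.
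- **Accelerated gradient method** ([13]; see [1, Theorem 4.4] for the projected form). Let $\varphi$ be convex with $L$-Lipschitz gradient. Started at $0$, after $k$ gradient evaluations and projections the method returns a point $y$ of the unit ball with $\varphi(y)\le\min_{\|x\|\le1}\varphi(x)+2L/(k+1)^2$.

**Theorem 3** ([7, Theorem 10]). *For the classical TRS, a feasible point $\bar y$ with $h(\bar y)\le\mathrm{Opt}_h+\epsilon$ can be computed, with probability at least $1-\delta$, in*

$$
O\Big(N\sqrt{\|Q\|/\epsilon}\ \log(n/\delta)\Big)
$$

*operations.*

*Proof.* Run the Lanczos method with $\eta=\epsilon/2$, and put $\rho:=d^\top Qd$ and $\gamma:=\rho-\epsilon/2$. With probability at least $1-\delta$ we have $\gamma\le\lambda_Q$, so that (2) applies.

The gradient of $f_\gamma$ is $(4\Lambda+\epsilon)$-Lipschitz. Hence $O(\sqrt{\|Q\|/\epsilon})$ accelerated steps, each of cost $O(N)$, give $y\in D$ with $f_\gamma(y)\le\min_D f_\gamma+\epsilon/2$.

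In Lemma 1, choose a root $s$ with $s\kappa\le0$ and return $\bar y:=y+sd$. This costs $O(N)$, and

$$
h(\bar y)\ \le\ f_\rho(y)\ \le\ f_\gamma(y)+\epsilon/2\ \le\ \min_D f_\gamma+\epsilon\ \le\ \mathrm{Opt}_h+\epsilon. \qquad ∎
$$

*Remark 2.2.* The final move to the sphere cannot be omitted. If $Q=\mathrm{Diag}(-1,1)$ and $g=0$, then $y=0$ minimizes $f$, while $h(0)=0$ and $\mathrm{Opt}_h=-1$. The perturbation analysis in [7, Appendix A] bounds the error in the convex problem and does not spell out the return to $h$. For the generalized TRS, rounding with approximate eigenvectors is analyzed in [14, Section 4]. ◇

*Remark 2.3.* The number $\Lambda$ can be found within the same time bound by a standard device [3]. Take $u$ uniform on the unit sphere, $k:=\lceil\log_2(\sqrt n/\delta)\rceil$ and $\Lambda:=2\|Q^ku\|^{1/k}$. If $v$ is a unit eigenvector whose eigenvalue has modulus $\|Q\|$, then

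$$
|v^\top u|\,\|Q\|^k\le\|Q^ku\|\le\|Q\|^k .
$$

The standard estimate $\Pr(|v^\top u|<\delta/\sqrt n)\le\delta$ now gives $\|Q\|\le\Lambda\le2\|Q\|$ with probability at least $1-\delta$. Using $\delta/2$ in both random steps keeps the total failure probability at most $\delta$. ◇

## 3 The Convex Hull of the Epigraph

We now compare the two epigraphs

$$
X:=\{[y;t]:\ y\in D,\ h(y)\le t\},\qquad E:=\{[y;t]:\ y\in D,\ f(y)\le t\}.
$$

Let $X_\Sigma:=\{[y;t]\in X:\ \|y\|=1\}$ be the part of $X$ above the sphere.

### 3.1 Summary of Earlier Proofs

In [7], the ball and the epigraph are homogenized to quadratic cones in $\mathbb R^{n+2}$, and one member of the associated matrix pencil is selected. A lemma establishes convexity of the relevant part of its cone. A point of the relaxation outside $X$ is then shown to lie above the open ball. A line through it is shown to stay in the aggregated cone, and the aggregation is undone at two points of that line. Hollows are treated by a second argument, based on extreme points and recession directions.

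The proof of [14, Lemma 3] avoids homogenization. It follows two aggregated quadratics along a line, in three cases, and it concerns a nonconvex quadratic constraint with no conic constraint. That paper also observes that the points where the constraint is tight generate the hull, and it deduces results on hollows from this. We use the same observation in Section 3.3.

### 3.2 Convexification from the Identity

The following hypothesis is [7, Condition 3.6], again normalized. It always holds for the classical TRS.

**Condition 3.1.** Some unit vector $d$ satisfies $Qd=\lambda_Qd$ and $\pm Ad\in\mathcal K$.

**Theorem 4** ([7, Theorem 13 and Corollary 14]). *Under Condition 3.1,*

$$
\overline{\mathrm{conv}}(X)=\mathrm{conv}(X)=\mathrm{conv}(X_\Sigma)=E .
$$

*Proof.* The set $E$ is closed, and by (2) it is convex and contains $X$. So it suffices to show that $E\subseteq\mathrm{conv}(X_\Sigma)$.

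Let $[y;t]\in E$. Since $\pm Ad\in\mathcal K$, both points $y+s_\pm d$ lie in $\Sigma$. By (4) and $f(y)\le t$, both points

$$
[y;t]+s_\pm\,[d;\ 2g^\top d]
$$

lie in $X_\Sigma$. As $s_-\le0\le s_+$, the point $[y;t]$ lies between them. ∎

*Remark 3.1.* The sets $\mathcal F_0^+\cap\mathcal F_1\cap\widehat{\mathcal K}\cap H^1$ and $\mathcal F_0^+\cap\mathcal F_s\cap\widehat{\mathcal K}\cap H^1$ of [7, Theorem 13] are $X$ and $E$ with a constant coordinate $1$ inserted. To obtain the second-order cone form, write $Q-\lambda_QI=R^\top R$ and $\tau:=t-2g^\top y-\lambda_Q$. Then $f(y)\le t$ is equivalent to $\|[2Ry;\tau-1]\|\le\tau+1$. ◇

The next statement is not needed for any of the theorems. It shows that the construction above is forced. It also shows that Condition 3.1, although not necessary in general [7, Example 15], is necessary when $Ay=b$ has a solution in the open ball. For quadratic constraints, general criteria for exactness of the hull are given in [16].

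**Proposition 5.**

*(a) Suppose that $[y;f(y)]=\sum_i w_i[y_i;t_i]$ is a convex combination of points of $X$ with all $w_i>0$. Then, for every $i$,*

$$
\|y_i\|=1,\qquad Q(y_i-y)=\lambda_Q(y_i-y),\qquad t_i=h(y_i).
$$

*(b) Suppose that $Ay=b$ for some $y$ with $\|y\|<1$. Then $\mathrm{conv}(X)=E$ if and only if Condition 3.1 holds.*

*Proof.* (a) Expand $f$ about $y$. The linear terms cancel in the average, which leaves

$$
0=\sum_i w_it_i-f(y)=\sum_i w_i\Big[\big(t_i-h(y_i)\big)+|\lambda_Q|\big(1-\|y_i\|^2\big)+(y_i-y)^\top(Q-\lambda_QI)(y_i-y)\Big].
$$

All three terms in each bracket are nonnegative, so they all vanish.

(b) Sufficiency is Theorem 4. Conversely, suppose that $\mathrm{conv}(X)=E$. Since $y\in D$, part (a) applies to $[y;f(y)]$. The vectors $d_i:=y_i-y$ are nonzero because $\|y\|<1=\|y_i\|$. They satisfy $Qd_i=\lambda_Qd_i$ and $Ad_i=Ay_i-b\in\mathcal K$. From $\sum_iw_id_i=0$ we get

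$$
-Ad_1=\sum_{i>1}(w_i/w_1)Ad_i\in\mathcal K .
$$

Hence $d_1/\|d_1\|$ satisfies Condition 3.1. ∎

In particular, if $\lambda_Q$ is a simple eigenvalue and $\|y\|<1$, the two points in the proof of Theorem 4 are the only points of $X$ that can occur in a decomposition of $[y;f(y)]$.

### 3.3 Domains with Hollows

Theorems 2 and 4 use only points of $\Sigma$, so points of the open ball can be deleted freely.

**Corollary 6.** *Let $\mathcal P$ be any subset of the open unit ball.*

*(a) Under Condition 2.1, $\min_{D\setminus\mathcal P}h=\min_Df$.*

*(b) Under Condition 3.1, $\mathrm{conv}\{[y;t]\in X:\ y\notin\mathcal P\}=\mathrm{conv}(X)=E$.*

*Proof.* We have $\Sigma\subseteq D\setminus\mathcal P\subseteq D$. Apply Theorems 2 and 4. ∎

Part (b) contains [7, Theorem 17]. Part (a) shows that the weaker Condition 2.1 suffices for the optimal value. Taking $D$ to be the ball and $\mathcal P=\{y:\|y\|<l\}$ with $l\le1$ gives the reformulation of the interval-bounded TRS [7, Corollary 18]. The algorithm of Theorem 3 solves this variant unchanged, because its output has norm one.
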